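# The Price of Searching for Negative Controls: Sharp Sample Size Thresholds in Random Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The DANCE algorithm uses vanishing tetrads to find valid negative controls among $p$ candidates, and it is correct in the large sample limit. We ask how many observations $n$ any such method needs in linear Gaussian models with one unmeasured confounder and randomly drawn parameters.

1. We construct a random model that contains one valid triplet and satisfies the assumptions of DANCE almost surely. When $n=o(p^3)$, no method recovers even the sign of the causal effect better than a coin toss, asymptotically.
2. We show that $n\gg p^3$ suffices for every random model that contains a valid triplet and meets regularity and bounded density conditions. For each fixed complete multipartite pattern of two or more valid pairs, we find the exact exponent that replaces 3.
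3. We construct a second random model, with three known but weak negative controls that are valid after adjustment for an unknown half of $p$ covariates. Its threshold has exact order $2^p$, although $n\gg p^2$ suffices when the adjustment set is known.

## 1 Introduction

Observational studies rarely measure every common cause of a treatment and an outcome. Negative controls (NCs) are proxies of an unmeasured confounder that can be used to remove the resulting bias (Kuroki and Pearl, 2014; Miao et al., 2018). They are usually chosen from subject knowledge. Kummerfeld, Lim and Shi (2022) showed that they can also be found from data. Their DANCE algorithm tests every triplet of candidates for vanishing tetrads and estimates the effect from the triplets that pass.

Later work has widened the setting. Xie et al. (2024) select proxies of several confounders. Rakshit et al. (2025) obtain root-$n$ inference when a majority of the proxies are valid. Yu et al. (2025) allow many invalid treatment proxies when a valid outcome proxy is known. To our knowledge, no lower bound is known on the sample size needed to find and use a few valid NCs among many candidates.

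The correctness of DANCE rests on faithfulness, which says that no tetrad vanishes by accident. Faithfulness does not give uniform consistency (Robins et al., 2003), but it holds almost surely for random parameters. One might therefore hope that random models are easy, and that search costs only the factor $\log p$ familiar from multiple testing.

The closest earlier result is that of Uhler et al. (2013). They show that random Gaussian models are often nearly unfaithful, which limits methods based on partial correlation tests but leaves other methods open. Zhang et al. (2022) show that spurious instruments can mislead a selection procedure, and they repair the procedure.

In this paper we prove lower bounds for every estimator of the effect, together with matching upper bounds. The random models in our lower bounds do not depend on the sample size. First, finding and using one valid triplet can take as many observations as there are triplets. Second, richer patterns of valid pairs lower the exponent by an amount that we determine exactly, and testing triplets one at a time misses this gain. Third, searching for an adjustment set can take exponentially many observations.

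We borrow two proof ideas. The first lower bound adapts the second moment method for small and planted subgraphs (Bollobás, 1981; Mossel et al., 2023). The exponential bound adapts the collision argument by which Impagliazzo and Naor (1996) showed that dense random subset sums are nearly uniform.

Section 2 reviews the model, and Section 3 states the first lower bound. Section 4 gives an algorithm that attains it. Section 5 treats unknown adjustment sets. Section 6 works through examples, and Section 7 discusses limitations. Proofs are in the appendices.

## 2 Background

### 2.1 Unmeasured Confounding and Structural Models

We use the linear Gaussian form of the *simple NC model* of Kummerfeld et al. (2022). All variables are centered. One unmeasured variable $U$ is a parent of the treatment $T$, the outcome $O$, and all candidates $Z_1,\dots,Z_p$. The candidates may cause one another along a directed acyclic graph (DAG), but none is adjacent to $T$ or $O$. We scale $U$ so that

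$$T=U+\varepsilon_T,\qquad O=\Delta T+\beta U+\varepsilon_O .$$

The target is $\Delta$, and the data are $n$ independent observations of the measured variables.

A *trek* is a path without colliders. Two candidates are *disconnected* if every trek between them passes through $U$, and *connected* otherwise. The disconnected pairs are the edges of the *disconnection graph*. A disconnected negative control triplet (DNCT) is a triangle in that graph.

### 2.2 Vanishing Tetrads and the Double-NC Formula

Write $\sigma$ for covariances, $\tau=\operatorname{var}(U)$ and $\rho=\Delta+\beta$. Then $\sigma_{iT}=\operatorname{cov}(Z_i,U)$ and $\sigma_{iO}=\rho\sigma_{iT}$. When the $\sigma_{iT}$ are nonzero, define

$$\theta_{ij}=\frac{\sigma_{ij}}{\sigma_{iT}\sigma_{jT}} .$$

Since $\operatorname{cov}(Z_i,Z_j\mid U)=\sigma_{ij}-\sigma_{iT}\sigma_{jT}/\tau$, every disconnected pair has $\theta_{ij}=1/\tau$. Also $\sigma_{TO}=\rho\tau+\Delta(\sigma_{TT}-\tau)$. Hence, for a disconnected pair,

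$$\Delta=\frac{\sigma_{TO}\theta_{ij}-\rho}{\sigma_{TT}\theta_{ij}-1}
=\frac{\sigma_{TO}\sigma_{ij}-\sigma_{iO}\sigma_{jT}}{\sigma_{TT}\sigma_{ij}-\sigma_{iT}\sigma_{jT}} . \tag{1}$$

This is the formula of Kuroki and Pearl (2014).

A *tetrad* is an expression $\sigma_{ac}\sigma_{bd}-\sigma_{ad}\sigma_{bc}$ in four distinct measured variables. A model is *tetrad faithful* if its only vanishing tetrads are those forced by its graph. DANCE applies the test of Wishart (1928) to six tetrads for each triplet $\{i,j,l\}$. These six vanish exactly when $\theta_{ij}=\theta_{il}=\theta_{jl}$.

## 3 The Statistical Limits of Negative Control Search

### 3.1 Definitions and Assumptions

A *prior* is a probability distribution on simple NC models. Probabilities refer to drawing a model and then drawing data from it. Limits are taken as $p\to\infty$, and $a\gg b$ means $a/b\to\infty$.

**Definition 1.** A prior is *$(L,h)$-diffuse* if the following hold.

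1. Almost surely, all measured variances are at most $L$, all $|\sigma_{iT}|$ are at least $1/L$, and $\operatorname{var}(\varepsilon_T)\ge 1/L$.
2. Given the disconnection graph, for every set of connected pairs involving at most $h$ candidates, the corresponding $\theta_{ij}$ have a joint density bounded by $L$.

The first condition excludes weak NCs. The second quantifies the view that accidental cancellations are unlikely.

In both of our constructions, $\Delta$ is uniform on $[-1,1]$. Let $P_I$ be the law of the data given $\Delta\in I$.

**Definition 2.** The data are *uninformative* if $\mathrm{TV}(P_I,P_{I'})\to0$ for all fixed intervals $I,I'\subseteq[-1,1]$ of positive length, where TV is total variation distance.

With uninformative data, any guess of the sign of $\Delta$ is correct with probability tending to $1/2$. Moreover, every estimator satisfies

$$\limsup P(|\widehat\Delta-\Delta|\le\eta)\le\eta\qquad(0<\eta<1), \tag{2}$$

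as shown in Appendix A. The constant estimator $\widehat\Delta=0$ attains this bound.

### 3.2 A Hard Prior

Both constructions generate $T$ and $O$ in the same way. Let $V$ be standard normal and jointly Gaussian with the candidates. Put

$$\tau=4-\frac4{3-\Delta},\quad U=V+\sqrt{\tau-1}\,\xi,\quad T=U+\varepsilon_T,\quad O=\Delta T+(3-\Delta)U+\varepsilon_O . \tag{3}$$

The Gaussian variables $\xi,\varepsilon_T,\varepsilon_O$ are independent of each other, of $V$ and of the candidates. Their variances are $1$, $4-\tau$ and $30-9\tau-\Delta^2(4-\tau)$. We have $\tau\in[2,3]$ and $|d\tau/d\Delta|\ge1/4$, and all three variances are at least 1. Direct calculation gives

$$\sigma_{TT}=4,\qquad \sigma_{TO}=8,\qquad \sigma_{OO}=30,\qquad \sigma_{iO}=3\sigma_{iT}=3\operatorname{cov}(Z_i,V). \tag{4}$$

So $\Delta$ can affect the observed law only through the joint law of $V$ and the candidates. This is the scale ambiguity of a latent factor, which D'Amour (2019) also uses to build counterexamples.

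Now fix a complete multipartite graph $H$ with $h$ vertices and at least two edges. Such graphs describe groups of candidates that are connected within groups and disconnected across groups. The prior $\Pi_{H,p}$ draws vectors $\lambda_1,\dots,\lambda_p$ on the sphere of radius $\sqrt{2h}$ in $\mathbb R^{h+2}$, as follows.

1. Draw $\Delta$ uniformly from $[-1,1]$, and put $t=1/\tau-1\in[-2/3,-1/2]$.
2. Place a copy of $H$ on the candidates by a uniformly random injection. Call its vertices the *core*.
3. Form a symmetric matrix $G$ indexed by the core. It has diagonal $2h$, entry $t$ on the edges of $H$, and independent uniform $[-1,1]$ entries on the other pairs. Diagonal dominance gives $G\succeq(h+1)I$.
4. Give the core vectors Gram matrix $G$ and a uniformly random orientation. Draw the other vectors independently and uniformly.

Given these vectors, set

$$Z_i=V+\langle\lambda_i,F\rangle+\varepsilon_i, \tag{5}$$

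where $V$, the coordinates of $F$ and the $\varepsilon_i$ are independent standard normals. Then $\sigma_{iT}=1$ and $\theta_{ij}=1+\langle\lambda_i,\lambda_j\rangle$. Every candidate has correlation at least $(6h+6)^{-1/2}$ with $U$.

The variables $V$ and $F$ serve only to specify a covariance matrix. Lemma 2 realizes that matrix by a DAG whose only unmeasured variable is $U$.

### 3.3 The Lower Bound

For a graph $J$, let $|J|$ and $e(J)$ be its numbers of vertices and edges. Define

$$\gamma(H)=\min_{J\subseteq H,\ e(J)\ge2}\ \frac{2|J|}{e(J)-1}. \tag{6}$$

A single DNCT has $\gamma=3$.

**Theorem 1.** *Let $H$ be a fixed complete multipartite graph with $h$ vertices and at least two edges.*

*(a) A draw from $\Pi_{H,p}$ is almost surely a tetrad faithful simple NC model whose disconnected pairs form one copy of $H$. The prior is $(L,h)$-diffuse for an $L$ depending only on $H$.*

*(b) If $n=o(p^{\gamma(H)})$, the data are uninformative under $\Pi_{H,p}$.*

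The exponent has a simple explanation. The data resolve each $\theta_{ij}$ to about $n^{-1/2}$. A copy of $J$ looks valid if its $e(J)$ ratios agree to that accuracy, which takes $e(J)-1$ coincidences. We therefore expect about $p^{|J|}n^{-(e(J)-1)/2}$ false copies. Below the threshold, this number diverges for every $J$ in (6). The proof in Appendix B shows that no other feature of the data then reveals the true value of $\tau$.

DANCE accepts false triplets over a range of sample sizes that does not shrink as $H$ becomes richer.

**Corollary 1.** *Under $\Pi_{H,p}$, let $n\to\infty$ with $n=o(p^3)$. Run the DANCE validation test with Wishart tests at any level $\alpha_n\to0$, such as the default $1/n$. Then the number of accepted triplets tends to infinity in probability, and the fraction of them that are DNCTs tends to zero in probability.*

## 4 The Pattern Search Algorithm

Suppose that the disconnection graph is known to contain a copy of $H$ at an unknown location. Hats denote estimates computed from sample second moments.

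**Algorithm 1 (Pattern Search).**

1. Choose a subgraph $J$ attaining the minimum in (6).
2. For each placement $A$ of $J$ on the candidates, compute the range $\widehat D(A)$ of the values $\widehat\theta_{ij}$ over its edges.
3. Select a placement minimizing $\widehat D(A)$, and take any edge $ij$ of it.
4. With $\widehat\rho=\widehat\sigma_{1O}/\widehat\sigma_{1T}$, return $\widehat\Delta=(\widehat\sigma_{TO}\widehat\theta_{ij}-\widehat\rho)/(\widehat\sigma_{TT}\widehat\theta_{ij}-1)$.

The algorithm uses neither the prior nor a significance level. It takes $O(np^2+p^{|J|})$ arithmetic operations.

**Theorem 2.** *Fix $L$ and any graph $H$ with $h$ vertices and at least two edges. Consider $(L,h)$-diffuse priors whose disconnection graph almost surely contains $H$ and has at most $M\le p^2$ edges. If $n\gg p^{\gamma(H)}$, then uniformly over these priors Algorithm 1 satisfies*

$$\widehat\Delta-\Delta=O_P\big(\sqrt{(\log M)/n}\big).$$

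For complete multipartite $H$, Theorems 1 and 2 make $p^{\gamma(H)}$ the threshold for consistent estimation over diffuse priors, once $L$ is large enough. Under $\Pi_{H,p}$ the transition is abrupt. The data are uninformative below the threshold, and the error is $O_P(n^{-1/2})$ above it.

## 5 Searching for an Adjustment Set

NC assumptions are usually stated conditionally on measured covariates. Adjusting for a common cause of two candidates can make them valid, while adjusting for a common effect can make them invalid. It is therefore natural to extend the search to adjustment sets. We show that this can be exponentially expensive even when the NCs are named in advance.

### 5.1 The Covariate Ensemble

Fix $k\ge3$ and $K>1$, and put $s=\binom k2$ and $m=p+1$. The candidates are now $k$ named NCs $Z_1,\dots,Z_k$ and $p$ covariates $X_1,\dots,X_p$.

Let $\Gamma$ be *any* covariance matrix for $(V,X_1,\dots,X_p)$ with $\operatorname{var}(V)=1$ and eigenvalues in $[1/K,K]$. Choose $x_0,\dots,x_p\in\mathbb R^m$ with Gram matrix $\Gamma$. Fix any variances $\operatorname{var}(Z_i)=d_i\in[6,7]$. For $S\subseteq\{1,\dots,p\}$, let $Q_S$ be the orthogonal projection onto the span of $\{x_a:a\in S\}$, and put

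$$w_S=(I-Q_S)x_0,\qquad M_{S,\kappa}=Q_S+\kappa w_Sw_S^\top,\qquad \kappa_S(\Delta)=\frac1{|w_S|^2+\tau-1}.$$

Draw the following independently:

- an effect $\Delta$, uniform on $[-1,1]$;
- a set $S$, uniform among the $N=\binom pr$ sets of size $r$;
- an $m\times k$ standard Gaussian matrix $g=(g_1,\dots,g_k)$, conditioned on $\|g\|_{\mathrm{op}}^2\le2m$.

The conditioning event has probability tending to one. Generate $U,T,O$ by (3), with

$$\operatorname{cov}(Z_i,V)=\frac{\langle g_i,x_0\rangle}{\sqrt m},\quad
\operatorname{cov}(Z_i,X_a)=\frac{\langle g_i,x_a\rangle}{\sqrt m},\quad
\sigma_{ij}=\frac{g_i^\top M_{S,\kappa_S(\Delta)}\,g_j}{m}\quad(i\ne j). \tag{7}$$

We call this the *covariate ensemble*. Lemma 4 shows that its covariance matrices are uniformly well conditioned, and that the $Z_i$ are independent given $(U,X_S)$. The covariates in $S$ are common causes of the $Z_i$, and the others are common effects. If the free entries of $\Gamma$ and the $d_i$ are drawn from a joint density, the result is almost surely a tetrad faithful simple NC model. The NCs are weak: their correlations with $U$ have order $p^{-1/2}$.

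### 5.2 An Exponential Threshold

A subscript $\cdot S'$ denotes a partial covariance given $X_{S'}$. Estimate these by residual cross products divided by $n-r$. Let $\widehat S$ minimize

$$\widehat D(S')=\min_{0\le\kappa\le1}\Big|\big(\widehat\sigma_{ij\cdot S'}-\kappa\,\widehat\sigma_{iT\cdot S'}\widehat\sigma_{jT\cdot S'}\big)_{i<j}\Big|$$

over sets of size $r$, where $|\cdot|$ is the Euclidean norm. Let $\widehat\Delta_{S'}$ be the last expression in (1) for $Z_1,Z_2$, computed from estimated partial covariances given $X_{S'}$.

**Theorem 3.** *Fix $k\ge3$ and $K>1$. Let $r\to\infty$ with $r\le p/2$, and put*

$$n_*=p^2\left\{\binom pr r^{-s/2}\right\}^{2/(s-1)} .$$

*In the covariate ensemble, the following hold uniformly over $\Gamma$ and the $d_i$.*

*(a) If $n=o(n_*)$, the data are uninformative, even when $\Gamma$, the $d_i$ and $g$ are revealed.*

*(b) If $n\gg n_*$, then $P(\widehat S=S)\to1$ and $\widehat\Delta_{\widehat S}-\Delta=O_P(p/\sqrt n)$.*

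*(c) If $S$ is known and $n\gg p^2$, then $\widehat\Delta_S-\Delta=O_P(p/\sqrt n)$.*

*In particular, $n_*\asymp2^p$ when $k=3$ and $r=\lfloor p/2\rfloor$.*

To see why, take $\Gamma=I$. Adjusting for $S'$ subtracts the subset sum $m^{-1}\sum_{a\in S'}g_{ia}g_{ja}$ from $\sigma_{ij}$. These sums are so closely spaced that, for each possible effect, some adjustment set nearly explains the data. Appendix C gives the proof for every admissible $\Gamma$.

## 6 Examples

The table evaluates (6) for several patterns hidden among $p$ candidates.

| Pattern of valid NCs | $H$ | Threshold for $n$ |
|---|---|---|
| Two pairs sharing a candidate | $K_{1,2}$ | $p^6$ |
| One DNCT | $K_3$ | $p^3$ |
| Simple simulation graph of Kummerfeld et al. | $K_{2,1,1}$ | $p^2$ |
| Four mutually disconnected NCs | $K_4$ | $p^{8/5}$ |
| Five mutually disconnected NCs | $K_5$ | $p^{10/9}$ |
| Complex simulation graph of Kummerfeld et al. | $K_{2,3,2}$ | $p^{14/15}$ |
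| Six mutually disconnected NCs | $K_6$ | $p^{6/7}$ |

In general, $\gamma(K_k)=4k/\{(k-2)(k+1)\}$. Six is thus the smallest number of mutually disconnected NCs that permits consistency over diffuse priors with fewer observations than candidates. Under $\Pi_{K_4,p}$ with $p^{8/5}\ll n\ll p^3$, Algorithm 1 is root-$n$ consistent, while almost every triplet accepted by DANCE is invalid.

For scale, the application in Kummerfeld et al. (2022) has 72 candidates, hence 59,640 triplets, and 5,735 patients. Our asymptotic results do not show that the 43 triplets selected there are invalid. They do show that faithfulness and random parameters cannot by themselves justify the selection when triplets far outnumber observations.

## 7 Discussion

The cubic size of the DANCE search appears in its sample requirement as well as in its running time. No change of test or aggregation rule can lower that requirement over diffuse priors with one valid triplet. A richer pattern of valid pairs does lower it, and Algorithm 1 attains the best exponent. An unknown adjustment set can raise the requirement to an exponential.

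These results have limitations. The hard models have dense graphs, and sparse models may be much easier. We do not treat non-Gaussian errors or sample sizes of exactly the threshold order. The upper bound in Theorem 3 concerns the covariate ensemble with known $r$. We leave open whether its lower bound holds with strong NCs.

In both constructions the candidates leave much of $U$ unexplained, since $\operatorname{var}(U\mid\text{candidates})\ge1$. The reciprocal of this variance is $1/\tau+\sum_i\beta_i^2/\omega_i$, where $\beta_i$ is the direct effect of $U$ on candidate $i$ and $\omega_i$ is its structural error variance. Most direct effects are therefore small. This is the case in which NCs are needed: if the sum diverges, the candidates asymptotically determine $U$, and one can adjust for all of them.

## Appendix A: Technical Lemmas

Positive constants $c,C$ may depend on $H,L,k,K$ and on the intervals $I,I'$, but not on $n,p,r$.

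**Proof of (2).** Split $[-1,1]$ into $b$ equal intervals $I_1,\dots,I_b$. For uninformative data,

$$P(|\widehat\Delta-\Delta|\le\eta)\le\frac1b\sum_a P_{I_a}\{\operatorname{dist}(\widehat\Delta,I_a)\le\eta\}
=\frac1b\sum_aP_{[-1,1]}\{\operatorname{dist}(\widehat\Delta,I_a)\le\eta\}+o(1).$$

A point lies within $\eta$ of at most $\eta b+2$ of the intervals. Take the upper limit and then let $b\to\infty$. ∎

Let $D$ be a function of a bounded number of bounded covariances that is uniformly Lipschitz within a fixed distance of their true values. By Bernstein's inequality for products of Gaussians, its plug-in estimate satisfies

$$P(|\widehat D-D|>\eta\mid\text{model})\le C\exp(-cn\eta^2),\qquad0<\eta\le1. \tag{8}$$

The same holds for partial covariances given $r\le n/2$ variables, because the residual cross products are Wishart with $n-r$ degrees of freedom.

**Lemma 1.** *Suppose that $D\ge0$ satisfies (8), and that $P(D\le\eta)\le B\eta^a$ for $0<\eta\le\eta_0\le1$, where $a>0$ is fixed. Then for $1\le u\le\eta_0\sqrt n/2$,*

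$$P(\widehat D\le u/\sqrt n)\le CB(u/\sqrt n)^a+C\exp(-cn\eta_0^2).$$

*Proof.* Put $\delta=u/\sqrt n$. Models with $D>\eta_0$ contribute at most the second term, by (8). Models with $D\le2\delta$ contribute at most $B(2\delta)^a$. For each integer $j\ge2$, models with $j\delta<D\le\min\{(j+1)\delta,\eta_0\}$ contribute at most $CB\{(j+1)\delta\}^a\exp\{-c(j-1)^2\}$. Sum over $j$. ∎

## Appendix B: Proofs for Sections 3 and 4

Put $d=h+2$. Fix $a\le d-2$ linearly independent vectors on the sphere, with Gram matrix $G_a$. Add a uniform vector, and let $G_{a+1}$ be the enlarged Gram matrix.

The projection $y$ of the new vector onto the span of the old ones has density proportional to $(2h-|y|^2)^{(d-a-2)/2}$. Also $2h-|y|^2=\det G_{a+1}/\det G_a$, and passing from $y$ to the new inner products contributes the Jacobian $(\det G_a)^{-1/2}$. So the new inner products have density

$$c_a\,\frac{(\det G_{a+1})^{(d-a-2)/2}}{(\det G_a)^{(d-a-1)/2}} \tag{9}$$

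on the set where $G_{a+1}$ is positive definite. These factors telescope when several vectors are added.

**Lemma 2.** *Part (a) of Theorem 1 holds.*

*Proof.* **Densities.** Condition on $\Delta$ and on the placement of the core. Take any set of at most $\max(h,4)\le d-1$ candidates. The inner products on its core pairs outside $H$ are independent uniforms. Given the core vectors, the telescoped form of (9) bounds the density of the remaining inner products, because $G\succeq(h+1)I$. Thus the $\theta_{ij}$ on pairs outside $H$ have a bounded joint density. Their range is bounded, so all their marginal densities are bounded too.

**The graph.** On edges of $H$ we have $\theta_{ij}=1/\tau$. The parts of the core are therefore mutually independent given $U$. Hence the law of $(U,Z)$ factorizes over the following DAG:

- $U$ is a parent of every candidate;
- each part of the core carries a complete DAG;
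- the other candidates are ordered, and each is a child of the whole core and of all its predecessors.

We check that the coefficient of $U$ in the equation for each $Z_j$ is almost surely nonzero. Let $Z_P$ be the other parents of $Z_j$. Outside the core, the coefficient is a positive multiple of

$$\operatorname{cov}(Z_j,U\mid Z_P)=\operatorname{var}(V\mid Z_P)+\langle\lambda_j,\operatorname{cov}(F,V\mid Z_P)\rangle .$$

This is affine in $\lambda_j$ with a positive constant term, so it vanishes with probability zero. Inside the core, the coefficient is a rational function of the within-part entries of $G$. It equals $1/\tau$ when these all equal $t$, so it too is almost surely nonzero.

Delete any other edge whose coefficient is zero. Pairs in $H$ are disconnected. Every other pair almost surely has $\theta_{ij}\ne1/\tau$ and is therefore connected. The density bound and (4) now show that the prior is diffuse.

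**Faithfulness.** Up to sign and nonzero constants, the tetrads take four forms.

- Four candidates give $\theta_{ac}\theta_{bd}-\theta_{ad}\theta_{bc}$.
- Three candidates and one of $T,O$ give $\theta_{ac}-\theta_{bc}$.
- The split $\{a,T\},\{b,O\}$ gives $8\theta_{ab}-3$.
- The split $\{a,b\},\{T,O\}$ gives zero, as it does in every simple NC model.

The number $1/\tau$ and the ratios of connected pairs among any four candidates have a joint density. So the third form almost surely does not vanish. Almost surely, the first two vanish only when all pairs appearing in them are disconnected, and then the graph forces them to vanish. ∎

Next we smooth the planted pattern. Fix an interval $I$ and $0<\delta\le1/3$. For a graph $J$ on at most $h$ vertices, draw vectors as for the core, with two changes. Take $\Delta$ uniform on $I$, and add independent uniform $[-\delta,\delta]$ noise to each edge entry of $G$. Let $\ell_J$ be the density of these vectors relative to independent uniform vectors.

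**Lemma 3.** *We have $\ell_J\le C\delta^{-\max\{e(J)-1,0\}}$, and $\ell_J$ vanishes unless the edge inner products have range at most $2\delta$.*

*Let $\lambda_1,\dots,\lambda_p$ be independent and uniform, and let $\bar\ell$ be the average of $\ell_J$ over all injections of the vertices of $J$ into $\{1,\dots,p\}$. If $e(J)\ge2$ and $\delta p^{\gamma(J)/2}\to\infty$, then $E(\bar\ell-1)^2\to0$.*

*Proof.* Both laws are orthogonally invariant, so $\ell_J$ is a ratio of densities of Gram matrices. The smoothed off-diagonal entries lie in $[-1,1]$. On that cube the reference density is bounded below, by (9).

Since $|dt/d\Delta|\ge1/36$, the variable $t$ has a bounded density. When $e(J)\ge1$, the smoothed Gram density is therefore at most

$$C\delta^{-e(J)}\int\mathbf 1\{|G_{ab}-t|\le\delta\text{ for all edges }ab\}\,dt .$$

The integral is at most $2\delta$, and it is zero if the range exceeds $2\delta$. When $e(J)=0$, the smoothed Gram density is constant on the cube. This proves the first claims.

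For the second moment, fix one injection and draw another uniformly. Let $B$ be the set of vertices of $J$ whose images under the first injection lie in the image of the second. A given $B$ occurs with probability at most $(h/p)^{|B|}$.

Given the shared vectors, the two likelihood ratios are independent. The conditional mean of the first is $\ell_{J[B]}$, where $J[B]$ is the induced subgraph. The second has mean one. So their product has mean at most $\sup\ell_{J[B]}$, and it has mean one when $B$ is empty. Therefore

$$E\bar\ell^{\,2}\le1+C\sum_{B\ne\varnothing}p^{-|B|}\delta^{-\max\{e(J[B])-1,0\}} .$$

Terms with $e(J[B])\le1$ are at most $1/p$. By (6), every other term is at most $(\delta p^{\gamma(J)/2})^{1-e(J[B])}\to0$. Finally, $E\bar\ell=1$. ∎

**Proof of Theorem 1.** Only (b) remains. Choose $\delta$ with $p^{-\gamma(H)/2}\ll\delta\ll n^{-1/2}$.

By (4) and (5), the law of the data given the vectors $\lambda$ does not otherwise depend on $\Delta$ or on the core. It is defined for every $\lambda$. Let $P_0$ be the data law when all vectors are independent and uniform. Let $P_I^\delta$ be the data law when the core is smoothed as above. Lemma 3 gives

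$$\mathrm{TV}(P_I^\delta,P_0)\le\tfrac12E|\bar\ell-1|\to0 .$$

Couple the exact and smoothed cores by applying the same random isometry $\mathbb R^h\to\mathbb R^d$ to the columns of $G^{1/2}$ and $(G')^{1/2}$, where $G'$ is the smoothed matrix. Both matrices dominate the identity, so

$$\|G^{1/2}-(G')^{1/2}\|_F\le\|G-G'\|_F\le h\delta .$$

Keep all other vectors equal. Given $(V,F,T,O)$, this change only shifts the means of independent Gaussians with variance one. The Kullback–Leibler divergence for $n$ observations is thus at most $nh^2\delta^2/2$. Pinsker's inequality and averaging give $\mathrm{TV}(P_I,P_I^\delta)\to0$.

Hence every $P_I$ approaches the same law $P_0$. ∎

**Proof of Corollary 1.** Apply Lemma 3 to the $p-h$ vectors outside the core, with $J=K_3$ and $\delta=n^{-1/2}$. Let $R$ count their triplets whose ratios have range at most $2\delta$. Then $\bar\ell\le CnR/p^3$, and $\bar\ell\to1$ in probability. So $R\ge cp^3/n$ with probability tending to one.

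For each counted triplet, the six population tetrads are $O(n^{-1/2})$. The sample tetrads are therefore $O_P(n^{-1/2})$, uniformly.

For a tetrad with rows $A$ and columns $B$, the Wishart variance estimate multiplied by $n$ equals

$$\det\Sigma_{AA}\det\Sigma_{BB}-\det\Sigma_{A\cup B,A\cup B}+o_P(1),$$

again uniformly. These $4\times4$ matrices are bounded, dominate the identity, and have an entry equal to 1 or 3 in the block $\Sigma_{AB}$. Fischer's inequality is strict when that block is nonzero. By compactness, the displayed difference of determinants is bounded away from zero.

The six test statistics are thus uniformly $O_P(1)$, while the critical value diverges. Each counted triplet is accepted with conditional probability $1-o(1)$. By Markov's inequality, at least $R/2$ are accepted with probability tending to one. There are at most $\binom h3$ DNCTs. ∎

**Proof of Theorem 2.** Condition on the disconnection graph, and fix $u\ge1$. Let $D(A)$ be the population range for placement $A$. Definition 1 ensures that $D(A)$ and each $\theta_{ij}$ satisfy (8). Some placement has $D(A)=0$, so the minimum of $\widehat D$ is at most $u/\sqrt n$ with probability at least $1-C\exp(-cu^2)$.

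Call a placement *false* if all its edges are connected pairs. Since $|\theta_{ij}|\le L^3$, the density bound gives $P\{D(A)\le\eta\}\le C\eta^{e(J)-1}$ for a false placement. By Lemma 1, the probability that any false placement has $\widehat D(A)\le u/\sqrt n$ is at most

$$C\big(u^2p^{\gamma(H)}/n\big)^{(e(J)-1)/2}+Cp^h\exp(-cn)\to0 .$$

Outside these exceptional events, the selected placement contains a disconnected pair. Each of its edges then satisfies

$$|\widehat\theta_{ij}-1/\tau|\le\frac u{\sqrt n}+\max_{ab\text{ disconnected}}|\widehat\theta_{ab}-\theta_{ab}| .$$

By (8) and a union bound, the maximum is $O_P(\sqrt{(\log M)/n})$. The estimates of $\rho$, $\sigma_{TT}$ and $\sigma_{TO}$ have error $O_P(n^{-1/2})$. All population inputs to the first expression in (1) are bounded, and its denominator is $\operatorname{var}(\varepsilon_T)/\tau\ge L^{-2}$. The result follows by letting $u$ be large. ∎

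## Appendix C: Proof of Theorem 3

The eigenvalue bounds give $1/K\le|w_S|^2\le1$. Hence $\kappa_S(\Delta)\in[1/3,1]$ and $|d\kappa_S/d\Delta|\ge1/36$. For $\kappa\in[0,1]$ we also have $0\preceq M_{S,\kappa}\preceq Q_{S\cup\{0\}}\preceq I$.

**Lemma 4.** *Equations (3) and (7) define a Gaussian law whose measured covariance matrix has eigenvalues in $[c,C]$. Under this law the $Z_i$ are independent given $(U,X_S)$. If the free entries of $\Gamma$ and the $d_i$ have a joint density, independently of $(\Delta,S,g)$, the law is almost surely that of a tetrad faithful simple NC model.*

*Proof.* Write $M=M_{S,\kappa_S(\Delta)}$. The Schur complement of $\Gamma$ in the covariance of $(V,X,Z)$ is

$$\operatorname{diag}(d_i-g_i^\top Mg_i/m)-g^\top(I-M)g/m .$$

It lies between $2I$ and $7I$, because $\|g\|_{\mathrm{op}}^2\le2m$. The regression matrix of $Z$ on $(V,X)$ has bounded operator norm. By (4), $(T-V,O-3V)$ is independent of $(V,X,Z)$ and has the fixed positive definite covariance $\left(\begin{smallmatrix}3&5\\5&21\end{smallmatrix}\right)$. This proves the eigenvalue bounds.

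Given $X_S$, the variance of $U$ is $1/\kappa_S$, and its covariance with $Z_i$ is $\langle g_i,w_S\rangle/\sqrt m$. The covariance of $Z_i$ and $Z_j$ given $X_S$ is $\kappa_S\langle g_i,w_S\rangle\langle g_j,w_S\rangle/m$. Conditioning further on $U$ makes it zero.

The law of $(U,X,Z)$ thus factorizes over the DAG with order $U,X_S,Z,X_{S^c}$ and all forward edges except those among the $Z_i$. The covariance entries other than the $\sigma_{ij}$, $i\ne j$, are free coordinates for this DAG model. Under the last hypothesis of the lemma, they have a joint density given $S$.

Edge coefficients, and tetrads not involving both $T$ and $O$, are rational functions of these coordinates. Each either vanishes on the whole model or is almost surely nonzero. The remaining unforced tetrads have the form $8\sigma_{ab}-3\sigma_{aT}\sigma_{bT}$. They do not vanish identically, because rescaling $U$ in the covariance of $(U,X,Z)$ changes only the second term. ∎

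Define vectors in $\mathbb R^s$ by

$$y_S=(g_i^\top Q_Sg_j)_{i<j},\qquad b_S=(\langle g_i,w_S\rangle\langle g_j,w_S\rangle)_{i<j},\qquad f(S,\kappa)=y_S+\kappa b_S .$$

Thus $(\sigma_{ij})_{i<j}=f(S,\kappa_S(\Delta))/m$. In calculations involving only $g$, we use unconditioned Gaussians. For large $p$, restoring the conditioning at most doubles any nonnegative expectation.

**Lemma 5.** *Let $S,S'$ have size $r$, and put $q=|S'\setminus S|$ and $q_0=2s+6$.*

*(a) If $q\ge q_0$, then given $(b_S,b_{S'})$ the vector $y_S-y_{S'}$ has a density bounded by $Cq^{-s/2}$, with Lipschitz constant at most $Cq^{-(s+1)/2}$.*

*(b) If $q\ge1$ and $\kappa\in[0,1]$, then for all $\eta>0$,*

$$P\{\operatorname{dist}(f(S,\kappa),\,y_{S'}+\mathbb Rb_{S'})\le\eta\}\le C\sqrt\eta .$$

*(c) $E|b_S|\le C$ and $E|b_S|^{-4/3}\le C$.*

*Proof.* Let $\mathcal E$ be the span of $\{x_a:a\in S'\setminus S\}$, which has dimension $q$. Take $v=\sum_{a\in S'\setminus S}\alpha_ax_a$. Its squared distance from the span of $\{x_a:a\in S\cup\{0\}\}$ is at least $|\alpha|^2/K$, while $|v|^2\le K|\alpha|^2$. Therefore

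$$v^\top(Q_{S'}-M_{S,\kappa})v\ge K^{-2}|v|^2\qquad(v\in\mathcal E,\ 0\le\kappa\le1). \tag{10}$$

(a) Condition on the projections of all $g_i$ onto $W=\operatorname{span}(w_S,w_{S'})$. These determine $b_S$ and $b_{S'}$. Let $B$ be the compression of $Q_S-Q_{S'}$ to $W^\perp$. By (10) with $\kappa=0$, applied on $\mathcal E\cap W^\perp$, it has at least $q-2$ eigenvalues of absolute value at least $K^{-2}$.

For $\omega\in\mathbb R^s$, let $\Omega$ be the symmetric $k\times k$ matrix with zero diagonal and off-diagonal entries $\omega_{ij}$. Its squared eigenvalues sum to $2|\omega|^2$. The variable $\langle\omega,y_S-y_{S'}\rangle$ is a polynomial of degree two in the remaining Gaussians, and its quadratic part has matrix $\tfrac12\Omega\otimes B$.

For standard normal $z$ and real $\mu,a$,

$$\big|E\exp\{\mathrm i(\mu z^2/2+az)\}\big|\le(1+\mu^2)^{-1/4}.$$

Diagonalize $\Omega\otimes B$, and use $\prod(1+a_l)\ge1+\sum a_l$ for $a_l\ge0$ over the eigenvalues of $\Omega$. The conditional characteristic function $\psi$ of $y_S-y_{S'}$ then satisfies

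$$|\psi(\omega)|\le(1+2K^{-4}|\omega|^2)^{-(q-2)/4}.$$

After the substitution $\omega=\omega'/\sqrt{q-2}$, this bound decreases in $q$. At $q=q_0$ it decays as $|\omega'|^{-(s+2)}$. Hence

$$\int|\psi|\le Cq^{-s/2},\qquad\int|\omega||\psi|\le Cq^{-(s+1)/2}.$$

Fourier inversion gives both bounds. They are preserved when we average back to conditioning on $(b_S,b_{S'})$.

(b) Put $A=M_{S,\kappa}-Q_{S'}$ and $z_i=\langle g_i,w_{S'}\rangle/|w_{S'}|$. The vector

$$\tilde g=(z_3g_2-z_2g_3)/\sqrt{z_2^2+z_3^2}$$

is standard Gaussian on $w_{S'}^\perp$ and independent of $g_1$. For any real $\kappa'$, the difference $R=f(S,\kappa)-f(S',\kappa')$ satisfies

$$(z_3R_{12}-z_2R_{13})/\sqrt{z_2^2+z_3^2}=g_1^\top A\tilde g .$$

By Cauchy–Schwarz, the distance in (b) is at least $|g_1^\top A\tilde g|$. This has the law of $|z|\,|A\tilde g|$, where $z$ is an independent standard normal.

Take a unit vector $v\in\mathcal E\subseteq w_{S'}^\perp$. Then $|A\tilde g|\ge|\langle Av,\tilde g\rangle|$. The inner product is a centered normal with variance at least $\langle Av,v\rangle^2\ge K^{-4}$, by (10). If $|z|\,|A\tilde g|\le\eta$, one of the two factors is at most $\sqrt\eta$. This proves (b).

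(c) We have $b_S=|w_S|^2(z_iz_j)_{i<j}$ for independent standard normals $z_i$. Thus $E|b_S|\le C$ and $|b_S|\ge K^{-1}|z_1z_2z_3|^{2/3}$. Finally, $E|z_1|^{-8/9}<\infty$. ∎

We also need two counting facts. For fixed $S$, at most $p^{2q_0}$ sets $S'$ have $1\le q<q_0$. For uniform $S'$, the variable $q$ is hypergeometric with mean at least $r/2$. Hoeffding's (1963) inequality gives $P(q\le r/4)\le\exp(-r/8)$, so for fixed $a>0$,

$$\frac1N\sum_{S'\ne S}q^{-a}\le Cr^{-a}. \tag{11}$$

Put $\delta_*=(r^{s/2}/N)^{1/(s-1)}$, so that $n_*=p^2/\delta_*^2$. Since $r\to\infty$ and $r\le p/2$, the number $N$ grows faster than every power of $p$. Consequently $\delta_*$ decays faster than every power of $p$.

**Proof of Theorem 3(a).** Take $\delta=\delta_*\min\{p,(n_*/n)^{1/4}\}$. Then $\delta/\delta_*\to\infty$ and $n\delta^2/m^2\to0$, and $\delta$ decays faster than every power of $p$.

Given $g$, let $\mu_I$ be the density of $f(S,\kappa_S(\Delta))+\delta\zeta$. Here $S$ is uniform, $\Delta$ is uniform on $I$, and $\zeta\sim N(0,I_s)$, all independently. We show that $\mu_I$ and $\mu_{I'}$ are close, and then remove the noise.

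**Step 1: the $L^2$ distance.** Let $\nu$ be the difference of the uniform laws on $I$ and $I'$. It has total mass zero and a bounded density. Let $\phi$ be the $N(0,2\delta^2I_s)$ density. Then

$$\|\mu_I-\mu_{I'}\|_2^2=\frac1{N^2}\sum_{S,S'}\mathcal J_{S,S'},$$

where

$$\mathcal J_{S,S'}=\iint\phi\big(f(S,\kappa_S(\Delta))-f(S',\kappa_{S'}(\Delta'))\big)\,\nu(d\Delta)\,\nu(d\Delta').$$

Suppose first that $q\ge q_0$, and let $\pi$ be the conditional density in Lemma 5(a). Given $(b_S,b_{S'})$, the integrand has mean

$$(\pi*\phi)\big(\kappa_{S'}(\Delta')b_{S'}-\kappa_S(\Delta)b_S\big).$$

This differs from $(\pi*\phi)(0)$ by at most $Cq^{-(s+1)/2}(|b_S|+|b_{S'}|)$. The constant $(\pi*\phi)(0)$ integrates to zero against $\nu\otimes\nu$. Thus

$$|E\mathcal J_{S,S'}|\le Cq^{-(s+1)/2}.$$

Now suppose that $q<q_0$. Change variables from $\Delta'$ to $\kappa'=\kappa_{S'}(\Delta')$, and extend the integral to all real $\kappa'$. Integrating the Gaussian along this line gives

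$$|\mathcal J_{S,S'}|\le C\delta^{1-s}|b_{S'}|^{-1}\int\exp\{-R_\Delta^2/(4\delta^2)\}\,|\nu|(d\Delta),$$

where $R_\Delta$ is the distance from $f(S,\kappa_S(\Delta))$ to $y_{S'}+\mathbb Rb_{S'}$.

For $q=0$, Lemma 5(c) gives $E|\mathcal J_{S,S}|\le C\delta^{1-s}$. For $q\ge1$, Lemma 5(b) gives

$$E\exp(-R_\Delta^2/\delta^2)=\int_0^\infty P(R_\Delta\le\delta\sqrt a)\exp(-a)\,da\le C\sqrt\delta .$$

Hölder's inequality with exponents $4/3$ and $4$ then gives $E|\mathcal J_{S,S'}|\le C\delta^{1-s}\delta^{1/8}$.

Combining the three cases with (11),

$$r^{s/2}E\|\mu_I-\mu_{I'}\|_2^2\le Cr^{-1/2}+C(\delta_*/\delta)^{s-1}\big(1+p^{2q_0}\delta^{1/8}\big)\to0. \tag{12}$$

**Step 2: the $L^1$ distance.** Each coordinate of $f(S,\kappa)$ has second moment $\|M_{S,\kappa}\|_F^2\le r+1$. Apply Cauchy–Schwarz inside the ball of radius $u\sqrt r$ and Markov's inequality outside it. This gives

$$E\|\mu_I-\mu_{I'}\|_1\le Cu^{s/2}\big(r^{s/2}E\|\mu_I-\mu_{I'}\|_2^2\big)^{1/2}+Cu^{-2}.$$

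Use (12) and then let $u\to\infty$. It follows that $E\|\mu_I-\mu_{I'}\|_1\to0$.

**Step 3: removing the noise.** By (4) and (7), the measured covariance is a function $\Sigma(g,f)$, with no other dependence on $S$ or $\Delta$. Define smoothed data by sampling from $\Sigma(g,f+\delta\zeta)$, or from the identity covariance if that matrix is not positive definite. By Step 2, the joint laws of $g$ and the smoothed data under $I$ and $I'$ have total variation distance tending to zero.

On the event $|\zeta|\le u$, smoothing changes the covariance by at most $\sqrt2u\delta/m$ in Frobenius norm. By the eigenvalue bound in Lemma 4, the Kullback–Leibler divergence for $n$ observations is then at most $Cnu^2\delta^2/m^2\to0$. Apply Pinsker's inequality and let $u\to\infty$. The exact and smoothed laws therefore have total variation distance tending to zero, which proves (a). ∎

**Proof of Theorem 3(c).** For $Z_1,Z_2$ given $X_S$, the denominator of the last expression in (1) is $(4-\tau)\sigma_{12\cdot S}$. The numerator is $\Delta$ times this quantity. Moreover,

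$$|\sigma_{12\cdot S}|=\kappa_S|w_S|^2|z_1z_2|/m\ge|z_1z_2|/(3Km),$$

where $z_i=\langle g_i,w_S\rangle/|w_S|$. So the reciprocal of the denominator is $O_P(m)$. The numerator and denominator are estimated with error $O_P(n^{-1/2})$. When $n\gg p^2$, their ratio has error $O_P(p/\sqrt n)$. ∎

**Proof of Theorem 3(b).** Condition on $S$ and $\Delta$. The population version of $\widehat D$ is

$$D(S')=\frac1m\min_{0\le\kappa'\le1}|f(S,\kappa_S(\Delta))-f(S',\kappa')| .$$

It is a Lipschitz function of bounded partial covariances, so (8) holds. Since $D(S)=0$, we have $\widehat D(S)\le u/\sqrt n$ with probability at least $1-C\exp(-cu^2)$.

Let $\eta\le1/m$. The event $D(S')\le\eta$ places $y_S-y_{S'}$ within $m\eta$ of a segment that is determined by $(b_S,b_{S'})$ and has length $|b_{S'}|$. This neighborhood has volume at most $C(1+|b_{S'}|)(m\eta)^{s-1}$. Lemma 5 therefore gives

$$P\{D(S')\le\eta\}\le
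\begin{cases}
Cq^{-s/2}(m\eta)^{s-1},&q\ge q_0,\\
C(m\eta)^{1/2},&1\le q<q_0 .
\end{cases}$$

Apply Lemma 1 with $\eta_0=1/m$, and sum over $S'$ using (11). For fixed $u\ge1$, the probability that some $S'\ne S$ has $\widehat D(S')\le u/\sqrt n$ is at most

$$C(u^2n_*/n)^{(s-1)/2}+Cp^{2q_0}(mu/\sqrt n)^{1/2}+C2^p\exp(-cn/m^2).$$

The first term tends to zero by assumption. The other two do so because $n$ grows faster than every power of $p$. Letting $u\to\infty$ gives $P(\widehat S=S)\to1$. On that event $\widehat\Delta_{\widehat S}=\widehat\Delta_S$, and part (c) applies.

Finally, for $k=3$ we have $s=3$ and $n_*=p^2\binom pr r^{-3/2}$. At $r=\lfloor p/2\rfloor$, Stirling's formula gives $n_*\asymp2^p$. ∎
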